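# How Far the Best Single Arm Is from Optimal in the Multi-Armed Bandit Problem with Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret in the rested Markovian bandit problem is measured against the best single arm, although a player who knows the chains can do better. We determine how much better. Consider $K$ reversible arms started in stationarity, with at most $S$ states, eigenvalue gaps at least $\epsilon$, rewards in $[0,1]$ and best mean $\mu$. To leading order, the largest possible advantage over $n$ plays is
$$(K-1)\,\mu\,\min\Big\{\frac xH,\ \frac{S-1}{\epsilon}\tanh\frac{x}{4(S-1)}\Big\},\qquad x=\ln\Big(1+\frac{\epsilon n}{K}\Big),$$
where $H$ is an explicit function of $\epsilon$, close to $4\epsilon$ for small $\epsilon$. In particular, regret can be negative and of logarithmic size when the arms have $O(\ln n)$ states. We also obtain a sharp Wald inequality for reversible chains, and a guarantee for UCB against the optimal policy that does not depend on the state spaces.

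## I. Introduction

This paper concerns the benchmark used for learning in rested Markovian bandits. Each arm is a Markov chain that moves only when it is played. The player's reward is compared with that of always playing the arm with the highest stationary mean.

With iid rewards this benchmark cannot be beaten. With Markovian rewards it can, even when all arms have the same law. The player may abandon an arm just as it enters a state with a poor future, and that future is then never realized. We ask how much can be gained in this way.

Anantharam et al. [1] showed that, for a fixed chain, stopping changes the expected centered reward by at most a constant depending on the transition matrix. Wald's equation for Markov chains [2], [3] expresses this remainder through the solution of Poisson's equation. Later work on rested arms, such as [4]–[7], keeps the single-arm benchmark.

The closest work is that of Tekin and Liu [4]. They tune the UCB policy of [8] for reversible arms from bounds on the number of states, the rewards and the eigenvalue gap. They point out that the best single arm is generally inferior to the policy of Gittins [9], and they collect the effect of stopping in an unevaluated constant $C_{\mathbf{S,P,r}}$. To our knowledge, the size of this effect over their class of arms has not been determined.

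Two general estimates bear on it. Seneta's inequality [10] bounds the remainder by $(S-1)/\epsilon$ per arm. When the absolute gap is at least $\epsilon$, the usual $L^2$ mixing estimate [11] gives the leading term $\ln(1/\pi_{\min})/(2\ln\frac1{1-\epsilon})$. Neither involves the horizon, and for small $\epsilon$ the second turns out to be too large by a factor of two.

We prove the following.

1. For one arm and a stopping time of given mean, we find the largest Wald remainder up to an additive term independent of that mean and of $S$ (Theorems 1 and 3).
2. For $K$ arms, we prove the formula in the abstract with explicit error terms (Theorems 2 and 3). The same formula describes the advantage of the Gittins policy under discounting (Corollary 2).
3. We replace $C_{\mathbf{S,P,r}}$ by a quantity free of the state spaces and of $\pi_{\min}$ (Corollary 1).

The constant $H$ is known from another subject. Gouëzel, Mathéus and Maucourant [12], sharpening Ledrappier [13], proved that it bounds from below the entropy of a symmetric random walk on a group with spectral radius $1-\epsilon$. It also gives the cutoff time on Ramanujan graphs [14]. From [12], [13] we borrow the idea of comparing square-root and logarithmic increments by convexity. We apply it to the currents of a Green function, and this is what brings in the number of states.

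Section II sets up the problem. Section III proves the upper bounds, and Section IV discusses their consequences for learning. Section V gives the matching example, and Section VI concludes.

## II. Problem Formulation and Preliminaries

Fix $K\ge2$, $S\ge2$ and $0<\epsilon<1$. A chain $P$ is *admissible* if it is irreducible, aperiodic and reversible, has at most $S$ states, and has second largest eigenvalue at most $\lambda=1-\epsilon$.

The arms are independent admissible chains $X^i_0,X^i_1,\dots$. The $k$th play of arm $i$ reveals $X^i_{k-1}$ and pays $r^i(X^i_{k-1})\in[0,1]$. Unless stated otherwise, each chain starts from its stationary distribution $\pi^i$, so that no advantage is built into the initial states. Write $\mu^i=\pi^i(r^i)$, $\mu^*=\max_i\mu^i$ and $\Delta^i=\mu^*-\mu^i$. Let $T^i(n)$ count the plays of arm $i$ up to time $n$.

Policies may be randomized and may know the chains. The regret $R(n)$ of a policy is $n\mu^*$ minus its expected total reward. For $0<\mu<1$ we study
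$$G(n)=\sup\,\{-R(n)\},$$
where the supremum is over all policies and all admissible arms with $\mu^*=\mu$. Our upper bounds hold even if the player sees the current state $X^i_{T^i(t)}$ of every arm before choosing. Our lower bounds do not use this information.

Let $\chi(\ell)=\tanh(\ell/4)/\ell$, which decreases from $1/4$ on $(0,\infty)$. Define $\ell_0>0$ by $\cosh(\ell_0/2)=1/\lambda$, and put
$$\omega=\frac1{\epsilon\lambda},\qquad H=\frac{\epsilon}{\chi(\ell_0)}=\gamma\ln\frac{1+\gamma}{1-\gamma},\qquad \gamma=\sqrt{1-\lambda^2}.$$
Our results are stated in terms of
$$\Gamma(x)=\min\Big\{\frac xH,\ \frac{S-1}\epsilon\tanh\frac{x}{4(S-1)}\Big\}=\frac x\epsilon\,\chi\Big(\max\Big\{\ell_0,\frac{x}{S-1}\Big\}\Big).\tag{1}$$
This function is concave and nondecreasing. For $x,s\ge0$ it satisfies
$$\Gamma(x+s)\le\Gamma(x)+\frac{s}{4\epsilon},\qquad \Gamma(x)\le\frac{\min\{S,x/4\}}\epsilon.\tag{2}$$

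When treating one arm we drop the superscript. Its Dirichlet form is
$$\mathcal E(v,w)=\pi\big(v\,(I-P)w\big)=\sum_{\{y,z\}}c_{yz}(v_y-v_z)(w_y-w_z),\qquad c_{yz}=\pi_yp_{yz},$$
and the eigenvalue gap gives the Poincaré inequality $\mathcal E(v,v)\ge\epsilon\operatorname{Var}_\pi(v)$. Let $u$ solve
$$(I-P)u=\mu-r,\qquad \pi(u)=0.$$
Thus $u(y)$ is the total future shortfall of an arm in state $y$. Stopping times may use information independent of the chain.

The following identity is standard [2], [3]. We include its short proof.

**Lemma 1.** *If $\tau$ is a stopping time with finite mean, then $E\sum_{t<\tau}(r(X_t)-\mu)=Eu(X_\tau)$. Consequently, with $U^i=u^i(X^i_{T^i(n)})$,*
$$R(n)=\sum_i\Delta^iE[T^i(n)]-\sum_iE[U^i].\tag{3}$$

*Proof.* The process $u(X_t)-\sum_{s<t}(r(X_s)-\mu)$ is a martingale with mean zero and bounded increments, so optional stopping applies. The count $T^i(n)$ is a stopping time for arm $i$ once the other arms and the player's randomization are added to its filtration. Summing over the arms gives (3). ∎

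## III. The Gain from Stopping and Its Analysis

We first bound the time that a chain needs to return from a rare state.

**Lemma 2.** *Let $P$ be admissible, let $C$ be a set with $\pi(C)\ge1/2$, and let $\rho(y)$ be the expected hitting time of $C$ from $y$. If a probability distribution $\nu$ satisfies $\nu\le e^x\pi$, then*
$$\nu(\rho)\le\Gamma(x+1)+8\omega.$$

*Proof.* Start the chain from $\nu$, and let $\pi_yg_y$ be the expected number of visits to $y$ before $C$ is hit. Then $\nu(\rho)=\pi(g)$ and $g=0$ on $C$. By reversibility, $(I-P)g=\nu/\pi$ outside $C$. Hence
$$\mathcal E(v,g)=\nu(v)\quad\text{whenever $v=0$ on $C$}.\tag{4}$$

Take $v=\min\{g,t\}$. Its support has mass at most $1/2$, so $\operatorname{Var}_\pi(v)\ge\pi(v^2)/2$. Therefore
$$\tfrac\epsilon2\,t^2\,\pi(g\ge t)\le\mathcal E(v,v)\le\mathcal E(v,g)\le t.$$
Put $a=2/\epsilon$ and $F=\max\{g,a\}$. The last display gives $\pi(F>at)\le1/t$ for $t\ge1$. Integrating this tail bound, we obtain
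$$\pi(\sqrt F)^2\le4a=\frac8\epsilon,\qquad \nu\Big(\ln\frac Fa\Big)\le\int_0^\infty\min\{1,e^{x-s}\}\,ds=x+1.\tag{5}$$
It suffices to bound $M=\pi(F)$. If $F$ is constant then $M=a$, so assume that it is not.

For each pair with $F_y>F_z$, define a current and a length by
$$J_{yz}=c_{yz}(F_y-F_z),\qquad \ell_{yz}=\ln(F_y/F_z).$$
All sums below run over these pairs. Put $N=\sum J_{yz}>0$ and $\ell=N^{-1}\sum J_{yz}\ell_{yz}$. If $\psi$ is nondecreasing and $\psi(a)=0$, then (4) gives
$$\sum J_{yz}\big(\psi(F_y)-\psi(F_z)\big)\le\mathcal E(\psi(F),g)=\nu(\psi(F)).$$
First let $\psi$ rank the distinct values of $F$ as $0,1,2,\dots$. Then let $\psi(t)=\ln(t/a)$. These two choices yield
$$N\le S-1,\qquad N\ell\le x+1.\tag{6}$$

Next we use the identities
$$c_{yz}\big(\sqrt{F_y}-\sqrt{F_z}\big)^2=J_{yz}\tanh\frac{\ell_{yz}}4,\qquad c_{yz}(F_y+F_z)=J_{yz}\coth\frac{\ell_{yz}}2.$$
Put $D=N\tanh(\ell/4)$. The Poincaré inequality, (5) and the concavity of $\tanh$ give
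$$\epsilon M-8\le\mathcal E(\sqrt F,\sqrt F)\le D.\tag{7}$$
Since $\sum c_{yz}(F_y+F_z)\le M$, the convexity of $\coth$ gives $N\coth(\ell/2)\le M$. Equivalently,
$$D\le M\tanh\frac\ell2\tanh\frac\ell4=M\Big(1-\operatorname{sech}\frac\ell2\Big).\tag{8}$$

We now compare $D$ with each term of the minimum in (1). The function $N\tanh(s/(4N))$ increases in both $N$ and $s$, so (6) implies
$$D\le(S-1)\tanh\frac{x+1}{4(S-1)}.\tag{9}$$
We claim also that
$$D\le(x+1)\chi(\ell_0)+8\epsilon/\lambda.\tag{10}$$
By (6) we have $D\le(x+1)\chi(\ell)$, which proves (10) when $\ell\ge\ell_0$.

Suppose $\ell<\ell_0$. Then (8) gives $D\le\epsilon M$, while (7) and (8) together give $\operatorname{sech}(\ell/2)\le\lambda+8/M$. The function $\chi(\ell)\cosh(\ell/2)$ is increasing, because with $t=\ell/4$ it equals $\frac{\sinh t}{4t}(2\cosh t-\operatorname{sech}t)$. Hence
$$\frac{\chi(\ell_0)}{\chi(\ell)}\ge\frac{\lambda}{\operatorname{sech}(\ell/2)}\ge1-\frac8{\lambda M}.$$
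It follows that $(x+1)\chi(\ell_0)\ge D-8D/(\lambda M)\ge D-8\epsilon/\lambda$, which is (10).

Finally, (7), (9) and (10) give $M\le\Gamma(x+1)+8/\epsilon+8/\lambda=\Gamma(x+1)+8\omega$. ∎

We next pass from hitting times to the shortfall $u$, and bound the largest shortfall that an arm reaches in a given time.

**Lemma 3.** *Every admissible arm has the following properties.*

*(a) If a probability distribution $\nu$ satisfies $\nu\le e^x\pi$, then $\nu(u)\le\mu\Gamma(x)+9\omega$.*

*(b) For $t,s\ge0$,*
$$P\Big(\max_{j\le t}u(X_j)>\mu\Gamma(\ln(1+\epsilon t))+(11+s/4)\,\omega\Big)\le e^{-s}.$$

*(c) If $\tau\ge0$ is any random integer with $E\tau\le m$, then*
$$E\big[u(X_\tau)-\mu\Gamma(\ln(1+\epsilon m))\big]^+\le12\omega.$$
*If $\tau\le n$, the same bound holds with $X_{n-\tau}$ in place of $X_\tau$.*

*Proof.* (a) In $L^2(\pi)$ we have $\|u\|\le\|r-\mu\|/\epsilon\le1/(2\epsilon)$. By Chebyshev's inequality, $C=\{u\le3/(4\epsilon)\}$ has mass at least $1/2$. Stop the martingale of Lemma 1, started from any state, when it hits $C$. Since $\mu-r\le\mu$, this gives $u\le\mu\rho+3/(4\epsilon)$. Now apply Lemma 2 and (2).

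(b) Let $h$ be the threshold and $\sigma$ the first time that $u$ exceeds it. We may assume $\delta=P(\sigma\le t)>0$. Round $\sigma$ up to a multiple $\sigma'$ of $\lceil1/\epsilon\rceil$, and let $\nu$ be the law of $X_{\sigma'}$ given $\sigma\le t$.

On this event $\sigma'$ takes at most $2(1+\epsilon t)$ values. Stationarity therefore gives $\nu\le2(1+\epsilon t)\pi/\delta$. Also $Pu\ge u-1$ and $\sigma'-\sigma<1/\epsilon$, so $\nu(u)\ge h-1/\epsilon$. By (a) and (2),
$$h\le\mu\Gamma(\ln(1+\epsilon t))+\frac\omega4\ln\frac2\delta+10\omega.$$
This forces $\delta\le e^{-s}$.

(c) Markov's inequality gives $P(\tau>e^sm)\le e^{-s}$. Apply (b) with $t=e^sm$ and use (2) to get
$$P\big(u(X_\tau)>\mu\Gamma(\ln(1+\epsilon m))+(11+s/2)\,\omega\big)\le2e^{-s}.$$
Integration over $s$ proves the bound. For $X_{n-\tau}$, apply (b) to the stationary segment ending at time $n$. ∎

**Theorem 1.** *For an admissible arm and a stopping time $\tau$ with finite mean, let $x=\ln(1+\epsilon E\tau)$. Then*
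$$-(1-\mu)\Gamma(x)-12\omega\ \le\ E\sum_{t<\tau}r(X_t)-\mu E\tau\ \le\ \mu\Gamma(x)+12\omega.$$

*Proof.* Apply Lemmas 1 and 3(c) to $r$ and to $1-r$. ∎

Adding this bound over the arms would give a factor $K$. The correct factor is $K-1$, because some arm must absorb the final plays and so cannot be left in a very rare state.

**Theorem 2.** *Let $n\ge1$, $x=\ln(1+\epsilon n/K)$ and $\zeta=\min\{S,x\}$. Then*
$$G(n)\le(K-1)\mu\Gamma(x)+\big(24K+\ln(1+\zeta)\big)\,\omega.$$

*Proof.* Put $B=\mu\Gamma(x)$ and $Y=\min\{B,U^1,\dots,U^K\}$. By (3),
$$-R(n)\le\sum_iE[U^i]\le(K-1)B+E[Y]+\sum_iE[U^i-B]^+.\tag{11}$$
The numbers $m_i=E[T^i(n)]$ sum to $n$, and $\ln(1+\epsilon m_i)\le x+Km_i/n$. Lemma 3(c) and (2) therefore give
$$\sum_iE[U^i-B]^+\le\sum_i\Big(12+\frac{Km_i}{4n}\Big)\omega=12.25\,K\omega.\tag{12}$$

To bound $E[Y]$, define
$$A=12+\frac{\Gamma(\ln(1+\epsilon n))}\omega,\qquad w=\lceil A^2\omega\rceil,\qquad h=\Big(11+\tfrac14\ln(2KA^3)\Big)\omega.$$
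We have $1+\epsilon Kw\le2KA^2/\lambda$ and $\lambda\ln(1/\lambda)\le1-\lambda$. With (2), these imply
$$\Gamma(\ln(1+\epsilon Kw))\le\frac\omega4\ln(2KA^2).\tag{13}$$
If $n<Kw$, then (13) already gives $Y\le B\le h$.

Suppose $n\ge Kw$. Let $\tau_i=T^i(n-Kw)$, and let $\Omega_i$ be the event that $u^i(X^i_{\tau_i+j})>h$ for some $j$ with $w\le j\le Kw$. Some arm receives at least $w$ of the last $Kw$ plays. Thus $Y>h$ implies that some $\Omega_i$ occurs.

Fix $i$. Let $\phi(y)$ be the probability that $u^i$ exceeds $h$ within $Kw$ steps when arm $i$ starts from $y$. By (13) and Lemma 3(b) with $s=\ln A$, we have $\pi^i(\phi)\le1/A$. The strong Markov property gives $P(\Omega_i)\le E\phi(X^i_{\tau_i+t})$ for each $0\le t<w$.

Average this over $t$. Then apply Theorem 1, with reward function $\phi$, at the stopping times $\tau_i$ and $\tau_i+w\le n$. Each remainder is at most $A\omega$ in absolute value, so
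$$P(\Omega_i)\le\pi^i(\phi)+\frac{2A\omega}{w}\le\frac3A.$$
Since $B\le A\omega$, in both cases we obtain $E[Y]\le h+3K\omega$.

Finally, (2) gives $A\le(1+\zeta)(12+\ln K)$. Substituting in (11) and (12), the coefficient of $\omega$ is at most
$$15.25K+11+\tfrac14\ln(2K)+\tfrac34\ln(12+\ln K)+\tfrac34\ln(1+\zeta).$$
For $K\ge2$ this is at most $24K+\ln(1+\zeta)$. ∎

## IV. Discussion

Lemma 3 also covers arbitrary initial states. Applying part (a) to point masses, for $r$ and for $1-r$, gives
$$\max u-\min u\le\Gamma\big(\ln(1/\pi_{\min})\big)+18\omega.$$
Under any initial distribution the Wald remainder is $Eu(X_\tau)-Eu(X_0)$. The sum of these bounds over the arms is therefore a valid value of $C_{\mathbf{S,P,r}}$ in [4]. For small $\epsilon$, the first term behaves like $\ln(1/\pi_{\min})/(4\epsilon)$ when $S$ is much larger than $\ln(1/\pi_{\min})$. It tends to Seneta's value $(S-1)/\epsilon$ as $\pi_{\min}\to0$.

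For stationary arms, both $S$ and $\pi_{\min}$ can be removed. Let $*$ denote a fixed best arm.

**Corollary 1.** *Every policy satisfies*
$$\Big|R(n)-\sum_i\Delta^iE[T^i(n)]\Big|\le\sum_{i\ne*}\Big(\frac{\ln(1+\epsilon E[T^i(n)])}{2\epsilon}+24\omega\Big).$$
*If the best arm is unique, then for every $n$,*
$$-R(n)\le\sum_{i\ne*}\Big(\frac{\ln(1/\Delta^i)}{2\epsilon}+24\omega\Big).$$

*Proof.* Let $m_i=E[T^i(n)]$. For $i\ne*$, Theorem 1 and (2) give $|EU^i|\le\ln(1+\epsilon m_i)/(4\epsilon)+12\omega$.

For the best arm, use the last statement of Lemma 3(c), for $r$ and for $1-r$, with $\tau=\sum_{i\ne*}T^i(n)$. This gives the same bound with $\sum_{i\ne*}m_i$ in place of $m_i$. The first claim follows from (3) and the subadditivity of $\ln(1+\cdot)$. The second follows from the inequality $\ln(1+\epsilon m)\le\ln(1/\Delta)+\epsilon\Delta m$, valid for $0<\Delta\le1$. ∎

This turns bounds on numbers of plays into guarantees against the optimal policy. León and Perron [15] show that the mean of $s$ rewards from a stationary admissible arm deviates by at least $\delta$ in a given direction with probability at most $\exp(-2\frac{1-\lambda}{1+\lambda}s\delta^2)$. Consider UCB with exploration term $\sqrt{L\ln t/s}$ and $L=4/\epsilon$. Each deviation probability in the counting argument of [8], [4] is then at most $t^{-4}$, so that argument gives
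$$E[T^i(n)]\le\frac{16\ln n}{\epsilon(\Delta^i)^2}+5.$$
By Corollary 1, when the best arm is unique, UCB falls short of the optimal policy by at most
$$\sum_{i\ne*}\Big[\frac{16\ln n}{\epsilon\Delta^i}+O\Big(\omega\ln\frac{2+\ln n}{\Delta^i}\Big)\Big].$$
The implied constant is absolute.

## V. An Example

The upper bounds are attained by queues that pay only when they are short. The player runs each queue until it is unusually long and then abandons it.

**Theorem 3.** *Let $n\ge K$, $m=n/K$, $x=\ln(1+\epsilon m)$ and $c_\mu=4+\frac14\ln\frac1{1-\mu}$. There are an admissible arm with mean $\mu$ and a stopping time $\tau\le m/2$ whose Wald remainder is at least $\mu\Gamma(x)-(c_\mu-1)/\epsilon$. Moreover,*
$$G(n)\ge(K-1)\big(\mu\Gamma(x)-c_\mu/\epsilon\big).$$
*This is achieved on $K$ copies of that arm by a policy that switches $K-1$ times.*

*Proof.* Let $\ell=\max\{\ell_0,x/(S-1)\}$. Define $p>q>0$ by
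$$p/q=e^\ell,\qquad(\sqrt p-\sqrt q)^2=\epsilon.$$
Then $p+q=\epsilon/(1-\operatorname{sech}(\ell/2))\le1$. On $\{0,\dots,S-1\}$, let the chain move up with probability $q$ and down with probability $p$. It stays in place otherwise, and also when a move is blocked.

This chain is irreducible, aperiodic and reversible, with $\pi_k\propto e^{-\ell k}$. Its nontrivial eigenvalues are $1-p-q+2\sqrt{pq}\cos(j\pi/S)$ for $1\le j<S$, so it is admissible. Put $\kappa=1/(p-q)=\tanh(\ell/4)/\epsilon$. By (1),
$$\kappa x/\ell=\Gamma(x),\qquad\kappa\le1/\epsilon,\qquad\kappa/\ell\le1/(4\epsilon).\tag{14}$$

Let $r=1$ below a level $k_0$ and $r=0$ above it, choosing $k_0$ and $r(k_0)$ so that the mean is $\mu$. The stationary mass of the levels $k$ and above is at most $e^{-\ell k}$. Hence $k_0\le\ell^{-1}\ln\frac1{1-\mu}$.

Summing Poisson's equation over the levels above $k$ gives
$$u(k+1)-u(k)=\frac1{p\,\pi_{k+1}}\sum_{j>k}\pi_j(\mu-r(j)).$$
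This increment is nonnegative because $r$ is nonincreasing. It is at most $\mu\kappa(1-e^{-\ell(S-1-k)})$, with equality for $k\ge k_0$. Using $\pi(u)=0$ and $\sum_{j\ge1}e^{-\ell j}\le1/\ell$, we get
$$\min u=u(0)\ge-\mu\kappa/\ell,\qquad u(k)\ge\mu\kappa\,(k-k_0-2/\ell).\tag{15}$$
From any state, the expected time to reach level $k$ or higher is at most
$$\sum_{j<k}\frac{\pi_0+\dots+\pi_j}{q\,\pi_j}\le\frac{p\,e^{\ell k}}{(p-q)^2}\le\frac{e^{\ell k}}\epsilon.\tag{16}$$

Define $\tau$ through phases $j=2,3,\dots$. Phase $j$ lasts at most $2^{-j}m$ steps, and we stop during it as soon as the level is at least
$$k_j=\max\Big\{0,\Big\lfloor\frac{x-(j+2)\ln2}{\ell}\Big\rfloor\Big\}\le S-1.$$
Thus $\tau\le m/2$. If $k_j=0$, we stop at once. Otherwise $e^x\le2\epsilon m$, and by (16) the expected time to reach $k_j$ is at most $2^{-j-1}m$.

Each phase therefore succeeds with conditional probability at least $1/2$, and the index of the successful phase has mean at most $3$. It follows that $EX_\tau\ge(x-5\ln2)/\ell-1$. With (14) and (15), this gives
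$$Eu(X_\tau)\ge\mu\Gamma(x)-\frac1\epsilon\Big(1+\frac{5\ln2+2+\ln\frac1{1-\mu}}4\Big).$$
By Lemma 1, the first claim follows.

Now take $K$ copies of this arm. Play each of the first $K-1$ in turn until its state $X_\tau$ has been observed. This takes $\tau+1\le m$ plays per arm, and the extra play costs at most $1$. Give all remaining plays to arm $K$. Their number is independent of that arm, so they earn $\mu$ each in expectation. The bound on $G(n)$ follows. ∎

For $\epsilon\le1/2$, the quantity $\epsilon\Gamma(x)$ is at least an absolute constant times $\min\{S,x\}$. For fixed $\mu$, Theorems 2 and 3 therefore give
$$\frac{G(n)}{(K-1)\mu\Gamma(x)}\to1\qquad\text{as }\min\{S,x\}\to\infty,$$
uniformly in $K$ and in $\epsilon\le1/2$. The same limit holds for each fixed $\epsilon<1$.

In particular, if the number of states is unrestricted and $K,\epsilon,\mu$ are fixed, then
$$G(n)=\frac{(K-1)\mu}{H}\ln n+O(\ln\ln n).$$
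In this regime the queue has $p=(1+\gamma)/2$ and $q=(1-\gamma)/2$, and it needs about $(\ln n)/\ell_0$ states. The instance has to depend on $n$, since the gain on any fixed finite instance is bounded.

We turn to a discount factor $\beta$. When the current states are visible, the Gittins policy is optimal for this criterion [9].

**Corollary 2.** *Let $n=1/(1-\beta)$, define $x$ and $\zeta$ as in Theorem 2, and suppose $\zeta\ge2$. Over admissible arms with $\mu^*=\mu$, the supremum of the discounted advantage of the Gittins policy over the best single arm is*
$$(K-1)\mu\Gamma(x)+O\big(K\omega(c_\mu+\ln\zeta)\big).$$

*Proof.* Discounted reward equals expected total reward up to an independent geometric horizon with mean $n$. The bound of Theorem 2 is concave in the horizon, so Jensen's inequality gives the upper bound.

For the lower bound, use the arms and policy of Theorem 3 for the horizon $n'=\lceil n/\zeta\rceil\ge K$, and continue with arm $K$ forever. By (2), at every horizon of at least $n'$ the gain is at least $(K-1)(\mu\Gamma(x)-(c_\mu+\ln\zeta)/\epsilon)$. Shorter horizons have probability at most $1/\zeta$, and there the gain is at least $-K/(4\epsilon)$ by (3) and (15). Since $\Gamma(x)/\zeta\le1/\epsilon$, the claim follows. ∎

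## VI. Conclusion

We determined, with its exact leading constant, how far the optimal policy can outperform the best single arm in a rested bandit with reversible arms. The advantage grows like $(K-1)\mu\ln n/H$ until the number of states becomes the constraint, and then saturates along a hyperbolic tangent.

For one arm, our bounds differ by a term independent of the horizon and of the number of states. For $K$ arms, a term $\omega\ln(1+\min\{S,x\})$ remains in the upper bound, and we have not decided whether it is needed. The extremal policy knows the transition probabilities. How much of its advantage a learner can collect is left open.

## References

[1] V. Anantharam, P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Automat. Control*, 1987.

[2] C.-D. Fuh and T. L. Lai, "Wald's equations, first passage times and moments of ladder variables in Markov random walks," *J. Appl. Probab.*, 1998.

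[3] G. V. Moustakides, "Extension of Wald's first lemma to Markov processes," *J. Appl. Probab.*, 1999.

[4] C. Tekin and M. Liu, "Online algorithms for the multi-armed bandit problem with Markovian rewards," arXiv:1007.2238, 2010.

[5] V. Moulos, "Finite-time analysis of round-robin Kullback-Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards," arXiv:2001.11201, 2020.

[6] A. Roy, S. Shakkottai and R. Srikant, "Adaptive KL-UCB based bandit algorithms for Markovian and i.i.d. settings," arXiv:2009.06606, 2020.

[7] T. Hira, V. Boone, U. Ayesta and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448, 2026.

[8] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[9] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, 1979.

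[10] E. Seneta, "Sensitivity of finite Markov chains under perturbation," *Statist. Probab. Lett.*, 1993.

[11] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[12] S. Gouëzel, F. Mathéus and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks," *Groups Geom. Dyn.*, 2015.

[13] F. Ledrappier, "Sharp estimates for the entropy," in *Harmonic Analysis and Discrete Potential Theory*, Plenum, 1992.

[14] E. Lubetzky and Y. Peres, "Cutoff on all Ramanujan graphs," *Geom. Funct. Anal.*, 2016.

[15] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, 2004.
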